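# Exact Stochastic Dissipativity Criteria for Linear Systems with I.I.D. Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives necessary and sufficient conditions for $(Q,S,R)$-dissipativity in expectation of a discrete-time linear system, initially at rest, whose input delay is i.i.d. and not constant. The delay may be unbounded, and the input may depend on past delays. When $Q\preceq0$, one constant multiplier accounts exactly for the randomness. This gives an exact finite linear matrix inequality (LMI) whenever the delay distribution has a rational generating function. For stable plants it also gives an exact frequency-domain test of strict dissipativity, with matrix dimensions independent of the distribution. For indefinite $Q$, an example shows that no finite LMI can be exact in general. Finally, for $Q\preceq0$ and stable, strictly proper plants whose first nonzero Markov parameter is injective, the dissipativity margin is the exact threshold for robust closed-loop stability.

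**Keywords:** random delays, dissipativity, KYP lemma, linear matrix inequalities, converse stability theorems

## 1 Introduction

When commands travel over a shared network, the actuator applies a value that is a random number of steps old. Guarantees that cover every possible delay sequence are then pessimistic, so it pays to use the statistics of the delay. Dissipativity [2] suits this purpose because it lets each component of a network be analyzed separately, and it has a stochastic counterpart [3].

LoCicero, Strong and Bridgeman [1] applied these ideas to independent, identically distributed (i.i.d.) input delays. Their main result, [1, Theorem 4], is a sufficient LMI condition for dissipativity in expectation of a linear time-invariant (LTI) plant whose delay is bounded by some $w_M$. It is derived from one particular Lyapunov–Krasovskii functional, and no converse is given.

Several exact results lie nearby. For bounded delays, one can append the last $w_M$ inputs to the state and use a stochastic bounded real lemma [4,5]. With $n$ states and $m$ inputs, the storage matrix then has order $n+mw_M$. For unbounded delays this step produces an infinite-dimensional state, a setting in which bounded real lemmas involve operator Riccati equations [6]. For a different channel model with bounded delays, Li, Lu and Su [7] give an exact mean-square stability test for a fixed LTI controller. Ni et al. [8] solve finite-horizon indefinite linear-quadratic problems with multiplicative noise and delayed information. To our knowledge, no earlier work gives a finite exact dissipativity test for unbounded input delays, or an exact test whose matrix dimensions are independent of the delay.

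This paper replaces the sufficient condition of [1] with exact ones. The following results hold for zero initial conditions and any nonconstant i.i.d. delay, with no moment assumption.

- Theorem 2 reduces dissipativity to deterministic inequalities, for every LTI plant and every $(Q,S,R)$. When $Q\preceq0$, a single $m\times m$ multiplier suffices. This case includes gain, passivity and all conic sectors used in [1].
- Theorem 3, the main result, is an exact LMI for $Q\preceq0$ and a rational generating function of degree $r$. The storage matrix has order $n+mr$. The unbounded geometric distribution has $r=1$. Proposition 1 shows that the sign condition on $Q$ cannot simply be dropped.
- Theorem 4 treats arbitrary distributions in the frequency domain, for $Q\preceq0$ and stable plants.
- Theorem 1 identifies the class of inputs that feedback requires. For $Q\preceq0$ and stable plants with a relative degree condition, a positive margin on that class gives mean-square stability with every controller satisfying the complementary constraint. A negative margin allows instability with probability arbitrarily close to one.

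### 1.1 Preliminaries

Sequences vanish at negative times. The truncation of $f$ after time $T$ is $f_{[T]}$, and $\|f\|$ is the $\ell_2$ norm. The symmetric $m\times m$ matrices are $\mathbb S^m$. A matrix is Schur if its spectral radius is less than one.

The delays $w_0,w_1,\dots$ are i.i.d. nonnegative integers with $p_i=\mathbb P(w_k=i)$. **Throughout, the delay is not constant**, so $0<p_i<1$ for some $i$. The system is
$$
x_{k+1}=Ax_k+Bv_k,\qquad y_k=Cx_k+Dv_k,\qquad v_k=u_{k-w_k},\qquad x_0=0,\tag{1}
$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. Its Markov parameters are $g_0=D$ and $g_j=CA^{j-1}B$. The symbols
$$
G(z)=\sum_{j\ge0}g_jz^{-j},\qquad \phi(z)=\sum_{i\ge0}p_iz^{-i}
$$
also denote the corresponding convolutions, and $\phi$ is called the generating function. For symmetric $Q$ and $R$, put
$$
s(y,u)=y^\top Qy+2y^\top Su+u^\top Ru,\qquad
J_T(u)=\mathbb E\sum_{k=0}^Ts(y_k,u_k),\qquad
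W_t=\sum_{j=0}^tg_j^\top Qg_j .
$$

### 1.2 A Motivating Counterexample

Definition 1 of [1] tests dissipativity on deterministic inputs. In a feedback loop, however, the input depends on earlier delays, and this changes the answer.

Let $y_k=v_{k-1}$ and $p_1=p_2=\frac12$. For deterministic $u$, Parseval's identity gives
$$
\mathbb E\sum_{k\le T}y_ku_k\ \ge\ \min_\omega\tfrac12(\cos2\omega+\cos3\omega)\,\|u_{[T]}\|^2\ \ge\ -0.82\,\|u_{[T]}\|^2 .
$$
The minimum is attained at $\cos\omega=(\sqrt{10}-1)/6$. So the plant is dissipative on deterministic inputs for $s=yu+0.82u^2$. The feedback $u=-1.2y$ gives $s=-0.0192y^2$, which for a deterministic plant would prove stability.

Now add a unit disturbance to $u$ at times $0,1,2$. Then $|u_0|,|u_1|,|u_2|\ge0.2$, and every later $u_k$ equals $-1.2u_{k-2}$ or $-1.2u_{k-3}$. The loop diverges on every sample path. A criterion intended for feedback must therefore cover random inputs.

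## 2 Stochastic Dissipativity Theory

This section classifies inputs by how recent their knowledge of the delays is. Theorem 1 then identifies the class that decides closed-loop stability.

Let $\vartheta$ be any random element independent of the delays. Put $\mathcal F_k=\sigma(\vartheta,w_0,\dots,w_k)$, with $\mathcal F_k=\sigma(\vartheta)$ for $-\infty\le k<0$.

**Definition 1.** For $\nu\in\{1,2,\dots,\infty\}$, let $\mathcal U_\nu$ consist of the inputs for which each $u_k$ is square integrable and $\mathcal F_{k-\nu}$-measurable. System (1) is *dissipative at lag $\nu$* if $J_T(u)\ge0$ for all $T\ge0$ and $u\in\mathcal U_\nu$. Its *margin* is
$$
\epsilon_\nu=\inf\left\{\frac{J_T(u)}{\mathbb E\|u_{[T]}\|^2}\ :\ T\ge0,\ u\in\mathcal U_\nu,\ \mathbb E\|u_{[T]}\|^2>0\right\}.
$$
It is *strictly* dissipative at lag $\nu$ if $\epsilon_\nu>0$.

Conditioning on $\vartheta$ shows that these notions do not depend on its choice. Lag $\infty$ is the notion of [1] for a system at rest, since homogeneity allows any constant lower bound on $J_T$ to be replaced by zero. Lag $1$ is the strongest notion.

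For $u\in\mathcal U_1$, independence gives $\mathbb E|v_k|^2=\sum_ip_i\mathbb E|u_{k-i}|^2$. Hence
$$
\mathbb E\|v_{[T]}\|^2\le\mathbb E\|u_{[T]}\|^2,\tag{2}
$$
and $\epsilon_\nu$ is finite when $A$ is Schur.

**Remark 1.** Suppose $A$ is Schur and $\epsilon_\nu>0$. A nonzero $x_0$ and a square-summable input history add to $y$ a term of finite expected energy that does not depend on $u$. By (2) and Young's inequality, $J_T(u)\ge\beta+\frac12\epsilon_\nu\mathbb E\|u_{[T]}\|^2$, where $\beta$ depends only on the initial data.

For $b>0$, let $\mathcal K_b$ be the set of deterministic causal Borel maps $K$ that satisfy the complementary constraint
$$
\sum_{k=0}^Ts\big(y_k,K(y)_k\big)\le b\qquad\text{for every sequence $y$ and every }T.
$$
These controllers may be nonlinear and time-varying. They observe only $y$, and $b$ bounds their initial stored energy.

**Theorem 1.** *Let $A$ be Schur, $Q\preceq0$, $b>0$ and $1\le\nu<\infty$. Suppose that $g_0=\dots=g_{\nu-1}=0$ and that $g_\nu$ has full column rank. Close the loop around (1) with $u=K(y)$.*

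*(a) If $\epsilon_\nu>0$, then $\sup_{K\in\mathcal K_b}\mathbb E\|u\|^2=b/\epsilon_\nu$. If $\epsilon_\nu=0$, the supremum is infinite.*

*(b) If $\epsilon_\nu<0$, then for every $\delta>0$ some $K\in\mathcal K_b$ gives $\mathbb P(\limsup_k|u_k|>0)\ge1-\delta$.*

The assumption on the $g_j$ holds for every nonzero, strictly proper, single-input plant, with $\nu$ its relative degree. Repeating a bad signal is a known device in deterministic converse theorems [9,10]; see also [11]. Step 1 below is a form of Blackwell's principle of irrelevant information [12].

**Proof.** In closed loop, $u_k$ is a function of $v_0,\dots,v_{k-\nu}$, and $v_j\in\{0,u_0,\dots,u_j\}$. By induction each $u_k$ takes finitely many values and $u\in\mathcal U_\nu$. Thus $\epsilon_\nu\mathbb E\|u_{[T]}\|^2\le J_T(u)\le b$, which is the upper bound in (a).

For the remaining claims, an input with negative expected supply is converted into a feedback law, repeated periodically, and scaled. Fix $\epsilon>\epsilon_\nu$ and put $s^\epsilon_k=s(y_k,u_k)-\epsilon|u_k|^2$. Some input $U_k(w_0,\dots,w_{k-\nu})$ gives $\mathbb E\sum_{k\le T}s_k^\epsilon<0$ for some $T$.

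*Step 1: only the delayed inputs need to be observed.* Let $\theta_0,\dots,\theta_T$ be independent uniform variables, independent of the delays. Recursively put $u_k=U_k(w'_0,\dots,w'_{k-\nu})$ and $v_k=u_{k-w_k}$, and use $\theta_k$ to draw $w'_k$ from $p$ conditioned on the set $\{i:u_{k-i}=v_k\}$.

Given the past, $w'_k$ has law $p$, and $v_k=u_{k-w'_k}$. So $(u,v)$ has the same law as under the original input. By Fubini's theorem, some fixed value of $\theta$ keeps the expected supply negative. With that value,
$$
u_k=F_k(v_0,\dots,v_{k-\nu}),\qquad \mathbb E\sum_{k\le T}s^\epsilon_k=-2\gamma<0.\tag{3}
$$
As above, only finitely many arguments of $F_k$ occur. Set $F_k=0$ at all other arguments, so that $F_k$ is Borel with finite range.

*Step 2: repetition.* Let $N=T+1+\ell+\ell'$. On each window $[jN,jN+T]$, apply $u_{jN+k}=F_k(v_{jN},\dots,v_{jN+k-\nu})$. Between windows, apply $u=0$. Then $|u_k|\le\bar u$ for a constant $\bar u$. Hence $x$, $y$ and $s^\epsilon$ are bounded uniformly in $\ell$ and $\ell'$.

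Let $\Delta_j$ be the sum of $s^\epsilon_k$ over window $j$. Let $\hat\Delta_j$ be the same sum for a fresh copy of (3), started at rest and driven by $w_{jN},\dots,w_{jN+T}$. For $j\ge1$, let $O_j$ be the event that $w_k\le\ell$ for $jN-\ell'\le k\le jN+T$.

On $O_j$, no input from an earlier window is read at these times. So $x_{jN}=A^{\ell'}x_{jN-\ell'}$, and $(u,v)$ agrees on the window with the fresh copy. Both $O_j$ and $\hat\Delta_j$ are independent of $\mathcal F_{(j-1)N+T}$. Therefore
$$
\mathbb E\big[\Delta_j\mid\mathcal F_{(j-1)N+T}\big]\le-2\gamma+c\|A^{\ell'}\|+c(\ell'+T+1)\,\mathbb P(w_0>\ell),
$$
with $c$ independent of $\ell$ and $\ell'$. Choose $\ell'$ and then $\ell$ so that the right side is at most $-\gamma$.

The strong law for bounded martingale differences gives $\sum_{j\le l}\Delta_j\to-\infty$ almost surely. Between windows, $s^\epsilon_k=y_k^\top Qy_k\le0$. Hence
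$$
\Xi:=\sup_t\sum_{k\le t}s^\epsilon_k<\infty\quad\text{almost surely}.
$$
Consider also the events that $O_j$ occurs and copy $j$ has a nonzero input. They are independent and have a common probability, which is positive for large $\ell$. Infinitely many of them occur almost surely. Since $u$ has finite range, $\limsup_k|u_k|>0$ almost surely.

*Step 3: the controller.* Because $g_\nu$ is injective, $v_0,\dots,v_{k-\nu}$ are linear functions of $y_0,\dots,y_k$. So the policy of Step 2, with $F_k$ replaced by $\alpha F_k(\cdot/\alpha)$ for $\alpha>0$, is a causal function of $y$. Let $K$ follow this policy until its next value would push $\sum s$ above $b$, and output zero from then on. Since $s(y,0)\le0$, we have $K\in\mathcal K_b$. Until it stops, the loop follows $\alpha$ times the trajectory of Step 2.

If $\epsilon_\nu<0$, take $\epsilon=0$. The controller never stops on the event $\{\alpha^2\Xi\le b\}$, whose probability tends to one as $\alpha\to0$. This proves (b).

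If $\epsilon_\nu\ge0$, then $\epsilon>0$. On almost every path where the controller never stops, $\|u\|=\infty$. On a path where it stops, $b<\alpha^2\Xi+\epsilon(\|u\|^2+\alpha^2\bar u^2)$. Fatou's lemma gives $\liminf_{\alpha\to0}\mathbb E\|u\|^2\ge b/\epsilon$. Letting $\epsilon\downarrow\epsilon_\nu$ completes (a). ∎

**Remark 2.** Consider a static linear interconnection of systems (1) with independent delay sequences, deterministic external inputs and relative degrees $\nu_i\ge1$. The input of subsystem $i$ lies in $\mathcal U_{\nu_i}$, with $\vartheta$ the delays of the other subsystems. The summation of supply rates in [1, Theorem 2] is therefore valid when each subsystem is dissipative at its own lag.

## 3 Identifying Stochastic Dissipativity for I.I.D. Input Delays

### 3.1 General Criteria

This section removes the randomness from Definition 1. As in [7], the channel is split into its mean $\phi u$ and a zero-mean remainder. The variance of the remainder is weighted by a multiplier, an idea familiar from multiplicative noise [13,14]. The task is to show that nothing is lost.

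For a deterministic sequence $f$ and a vector $q\in\mathbb R^m$, define
$$
L_T(q,f)=\sum_{k=0}^Ts\big((G\phi f)_k+g_kq,\ f_k\big),\qquad
\Sigma_k(f)=\sum_ip_if_{k-i}f_{k-i}^\top-(\phi f)_k(\phi f)_k^\top .
$$
Thus $L_T$ is the supply of the mean system when an impulse $q$ is added to $v_0$. The matrix $\Sigma_k(f)\succeq0$ is the covariance of $f_{k-w_k}$. For $f\in\ell_2$ with Fourier transform $\hat f$, put
$$
\mathcal N_\Theta(f)=\sum_{k\ge0}\operatorname{tr}\big(\Theta\Sigma_k(f)\big)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-|\phi|^2)\,\hat f^*\Theta\hat f\,d\omega .\tag{4}
$$
Call the pair $(q,f)$ *admissible* if $q=0$, or if $f_k=0$ for all $k<\nu$.

Two lemmas are needed first.

**Lemma 1.** *Let $\mathcal V$ be a real vector space, and let $I$ be a quadratic form on $\mathbb R^l\times\mathcal V$ with $I(0,\cdot)\ge0$. The vectors $q$ for which $\iota(q)=\inf_uI(q,u)$ is finite form a subspace, and $\iota$ is a quadratic form on it. For each $\epsilon>0$, some linear map $\Lambda$ from this subspace to $\mathcal V$ satisfies $I(q,\Lambda q)\le\iota(q)+\epsilon|q|^2$.*

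**Proof.** Write $I(q,u)=I(q,0)+2\ell_q(u)+|u|_*^2$, where $|u|_*^2=I(0,u)$. The infimum is finite exactly when $\ell_q$ is bounded for the seminorm $|\cdot|_*$, and this condition defines a subspace. For such $q$, the functional $\ell_q$ has a Riesz representative $r_q$ in the associated Hilbert space, and $r_q$ is linear in $q$. Then
$$
I(q,u)=I(q,0)-|r_q|_*^2+|u+r_q|_*^2 .
$$
Approximating $-r_q$ by elements of $\mathcal V$ on a basis gives $\Lambda$. ∎

From now on, $\mathcal V$ is the space of inputs $u\in\mathcal U_\nu$ such that $u_k=0$ for $k<\nu$ and $u_k$ is a function of $w_1,\dots,w_{k-\nu}$. For $\nu=\infty$, $\mathcal V=\{0\}$. For $u\in\mathcal U_\nu$ with response $y$, put
$$
I_T(q,u)=\mathbb E\sum_{k=0}^Ts(y_k+g_kq,\,u_k).
$$
Note that $I_T(0,u)=J_T(u)$ and $I_T(q,0)=q^\top W_Tq$.

**Lemma 2.** *Let $f$ be deterministic, and let $\Lambda_0,\dots,\Lambda_T:\mathbb R^m\to\mathcal V$ be linear. Define $M_t\in\mathbb S^m$ by $q^\top M_tq=I_t(q,\Lambda_tq)$. Then some $u\in\mathcal U_\nu$ satisfies*
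$$
I_T(q,u)=L_T(q,f)+\sum_{j=0}^T\operatorname{tr}\big(M_{T-j}\Sigma_j(f)\big)\qquad\text{for all }q.
$$
*If $f_k=0$ for $k<\nu$, then $u$ can be taken in $\mathcal V$.*

**Proof.** Let $d_j=f_{j-w_j}-(\phi f)_j$. This is a function of $w_j$ with mean zero and covariance $\Sigma_j(f)$. Form $u^j$ from $\Lambda_{T-j}q$ by shifting both time and the indices of the delays by $j$, and then substituting $d_j$ for $q$. Put $u=f+\sum_{j=0}^Tu^j$, which lies in $\mathcal U_\nu$. If $f_k=0$ for $k<\nu$, then $d_0=0$ and $u\in\mathcal V$.

Let $y^j$ be the response to $u^j$. For $k\le T$,
$$
\begin{bmatrix}y_k+g_kq\\u_k\end{bmatrix}
=\begin{bmatrix}(G\phi f)_k+g_kq\\f_k\end{bmatrix}
+\sum_{j=0}^T\begin{bmatrix}y^j_k+g_{k-j}d_j\\u^j_k\end{bmatrix}.
$$
The $j$th summand is $d_j$ multiplied by a matrix that depends only on $w_{j+1},w_{j+2},\dots$. It therefore has mean zero and is uncorrelated with the later summands, which do not involve $w_j$. Its expected supply up to time $T$ is $\mathbb E\,d_j^\top M_{T-j}d_j$. Adding these terms gives the identity. ∎

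**Theorem 2.** *Let $1\le\nu\le\infty$, and let the plant and $(Q,S,R)$ be arbitrary.*

*(a) System (1) is dissipative at lag $\nu$ if and only if there are $\Theta_0,\Theta_1,\ldots\in\mathbb S^m$ such that, for all $T$ and all admissible $(q,f)$,*
$$
L_T(q,f)+q^\top\Theta_Tq\ \ge\ \sum_{k=0}^T\operatorname{tr}\big(\Theta_{T-k}\Sigma_k(f)\big).\tag{5}
$$

*(b) It is sufficient that one matrix $\Theta\succeq0$ satisfy, for all $T$ and all admissible $(q,f)$,*
$$
L_T(q,f)+q^\top\Theta q\ \ge\ \mathcal N_\Theta(f_{[T]}).\tag{6}
$$
*If $Q\preceq0$, this condition is also necessary.*

**Proof.** Sufficiency follows from an orthogonal decomposition of the input. For necessity, $\Theta_T$ is defined by the largest expected supply that can be extracted after an impulse.

*Sufficiency in (a).* Let $u\in\mathcal U_\nu$ and $d_k=v_k-(\phi u)_k$. Then
$$
\mathbb E[d_k\mid\mathcal F_{k-1}]=0,\qquad \mathbb E[d_kd_k^\top\mid\mathcal F_{k-1}]=\Sigma_k(u).
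$$
Let $\pi_{-1}=\mathbb E[\,\cdot\mid\mathcal F_{-1}]$, and let $\pi_j=\mathbb E[\,\cdot\mid\mathcal F_j]-\mathbb E[\,\cdot\mid\mathcal F_{j-1}]$ for $0\le j\le T$. These projections are mutually orthogonal, sum to the identity on $L^2(\mathcal F_T)$, and commute with $G$ and $\phi$.

We have $\pi_jd_k=0$ unless $j=k$. For $j\ge0$, we also have $\pi_ju_k=0$ when $k<j+\nu$. So $(d_j,f^j)$ is admissible on each path, where $f^j_k=\pi_ju_{j+k}$. Since $y=G(\phi u+d)$, orthogonality gives
$$
J_T(u)=\mathbb EL_T(0,\pi_{-1}u)+\sum_{j=0}^T\mathbb EL_{T-j}(d_j,f^j).\tag{7}
$$
Applying (5) to each term yields
$$
J_T(u)\ge\sum_{k=0}^T\operatorname{tr}\Big(\Theta_{T-k}\Big[\sum_{j=-1}^T\mathbb E\Sigma_k(\pi_ju)-\mathbb E\,d_kd_k^\top\Big]\Big).
$$
Because $\Sigma_k$ is quadratic, $\sum_j\mathbb E\Sigma_k(\pi_ju)=\mathbb E\Sigma_k(u)$. Every bracket vanishes, so $J_T(u)\ge0$.

*Necessity in (a).* Put $c_j=p_j(1-p_j)$ and fix $i$ with $c_i>0$. Let $q\ne0$ and $u'\in\mathcal V$. Apply Lemma 2 on the horizon $T+i$, with $f=(q,0,0,\dots)$, with $\Lambda_Tq=u'$, and with all other $\Lambda_t$ zero. Here $\Sigma_j(f)=c_jqq^\top$, so dissipativity gives
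$$
0\le L_{T+i}(0,f)+\sum_{j\le T+i,\ j\ne i}c_j\,q^\top W_{T+i-j}\,q+c_i\,I_T(q,u').\tag{8}
$$
Thus $I_T(q,\cdot)$ is bounded below on $\mathcal V$. By Lemma 1, there is $\Theta_T\in\mathbb S^m$ with
$$
q^\top\Theta_Tq=-\inf_{u\in\mathcal V}I_T(q,u).
$$
Lemma 1 also provides maps $\Lambda_t$ for which $M_t\preceq-\Theta_t+\epsilon I$.

Let $(q,f)$ be admissible, and let $u$ be given by Lemma 2 with these maps. Then $I_T(q,u)\ge-q^\top\Theta_Tq$. This follows from dissipativity if $q=0$, and from $u\in\mathcal V$ otherwise. Letting $\epsilon\to0$ in the identity of Lemma 2 gives (5).

*Part (b).* Since $\Sigma_k\succeq0$, condition (6) implies (5) with $\Theta_t=\Theta$ for all $t$.

Conversely, let $Q\preceq0$ and take the matrices $\Theta_T$ just constructed. Since $s(y,0)\le0$, appending a zero input cannot increase the supply. Hence $0\preceq\Theta_0\preceq\Theta_1\preceq\cdots$. In (8), the first term is at most $s(p_0Dq,q)$ and the middle sum is nonpositive. So
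$$
q^\top\Theta_Tq\le s(p_0Dq,q)/c_i\qquad\text{for all }T,
$$
and $\Theta_T$ increases to a limit $\Theta$. Apply (5) to $(q,f_{[T]})$ on a horizon $T'\ge T$, and use $L_{T'}(q,f_{[T]})\le L_T(q,f)$. Monotone convergence as $T'\to\infty$ gives (6). ∎

### 3.2 LMI Criteria

Suppose that $\phi$ is rational, with a minimal realization of order $r$:
$$
p_i=C_pA_p^{i-1}B_p\qquad(i\ge1).
$$
This covers bounded, geometric, negative binomial and phase-type distributions. The matrix $A_p$ is Schur because the realization is minimal and $p_i\to0$.

Let $Y$ solve $Y=A_p^\top YA_p+C_p^\top C_p$. The autocorrelations $\rho_j=\sum_ip_ip_{i+j}$ are then
$$
\rho_0=p_0^2+B_p^\top YB_p,\qquad \rho_j=H_pA_p^{j-1}B_p\quad(j\ge1),\qquad H_p=p_0C_p+B_p^\top YA_p .
$$
With $I=I_m$, define
$$
\mathcal A=\begin{bmatrix}A&B(C_p\otimes I)\\0&A_p\otimes I\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}p_0B\\B_p\otimes I\end{bmatrix},\qquad
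\mathcal E=\begin{bmatrix}A^{\nu-1}B\\0\end{bmatrix},
$$
$$
\mathcal C=\begin{bmatrix}C&D(C_p\otimes I)\end{bmatrix},\qquad
\mathcal H=\begin{bmatrix}0&H_p\otimes I\end{bmatrix}.
$$
For $\nu=\infty$, set $\mathcal E=0$ and read $W_{\nu-1}$ as $W_\infty=\lim_tW_t$. The existence of this limit is then part of condition (10) below.

Let $\mathcal R$ be the smallest $\mathcal A$-invariant subspace containing the columns of $\mathcal B$ and $\mathcal E$. It is the whole space if $\nu=1$ and $(A,B)$ is controllable.

**Theorem 3.** *Let $\phi$ be rational of degree $r$, let $Q\preceq0$, and let $1\le\nu\le\infty$. System (1) is dissipative at lag $\nu$ if and only if there are positive semidefinite $P\in\mathbb S^{n+mr}$ and $\Theta\in\mathbb S^m$ such that*
$$
\begin{bmatrix}\mathcal A^\top P\mathcal A-P&\mathcal A^\top P\mathcal B-\mathcal H^\top\Theta\\ \mathcal B^\top P\mathcal A-\Theta\mathcal H&\mathcal B^\top P\mathcal B+(1-\rho_0)\Theta\end{bmatrix}
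\preceq
\begin{bmatrix}\mathcal C&p_0D\\0&I\end{bmatrix}^\top
\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}
\begin{bmatrix}\mathcal C&p_0D\\0&I\end{bmatrix}\tag{9}
$$
*holds on $\mathcal R\times\mathbb R^m$, and*
$$
\mathcal E^\top P\mathcal E\preceq\Theta+W_{\nu-1}.\tag{10}
$$
*For arbitrary $Q$, these conditions with $\nu=1$ are sufficient for dissipativity at every lag.*

No stability, controllability or strictness assumption is required.

**Proof.** The plan is to write (6) as a dissipation inequality for a deterministic system, and then to use the available storage of Willems [2]. Let $\xi_{k+1}=\mathcal A\xi_k+\mathcal Bf_k$, and put
$$
\sigma(\xi,f)=s(\mathcal C\xi+p_0Df,\,f)-(1-\rho_0)f^\top\Theta f+2f^\top\Theta\mathcal H\xi .
$$
With $V(\xi)=\xi^\top P\xi$, condition (9) reads
$$
V(\mathcal A\xi+\mathcal Bf)-V(\xi)\le\sigma(\xi,f),\qquad \xi\in\mathcal R,\ f\in\mathbb R^m.\tag{11}
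$$
If the second block of $\xi$ starts at zero, then $\mathcal H\xi_k=\sum_{j\ge1}\rho_jf_{k-j}$. By (4),
$$
\mathcal N_\Theta(f_{[T]})=\sum_{k\le T}\big[(1-\rho_0)f_k^\top\Theta f_k-2f_k^\top\Theta\mathcal H\xi_k\big].
$$
Condition (6) is therefore equivalent to the following three statements, for all $q$, $f$ and $T$.

1. $\sum_{k=0}^T\sigma(\xi_k,f_k)\ge0$ when $\xi_0=0$.
2. $\Theta+W_T\succeq0$ when $T<\nu$.
3. $q^\top(\Theta+W_{\nu-1})q+\sum_{k=\nu}^T\sigma(\xi_k,f_k)\ge0$ when $\nu\le T$ and $\xi_\nu=\mathcal Eq$.

*Sufficiency.* Summing (11) and using $P\succeq0$ and (10) gives statements 1 and 3. Statement 2 follows from (10), because $W_T\succeq W_{\nu-1}$ for $T<\nu$ if either $Q\preceq0$ or $\nu=1$. Theorem 2(b) now applies.

*Necessity.* Take $\Theta$ from Theorem 2(b), and define
$$
V_T(\xi)=\sup_f\Big\{-\sum_{k=0}^T\sigma(\xi_k,f_k)\ :\ \xi_0=\xi\Big\}.
$$
By statement 1 and Lemma 1, $V_T(0)=0$, and $V_T$ is a quadratic form on the subspace where it is finite. Since $\sigma(\xi,0)\le0$, we have $0\le V_T\le V_{T+1}$. So the set on which $\sup_TV_T$ is finite is a subspace, and $V=\lim_TV_T$ is a nonnegative quadratic form on it.

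For finite $\nu$, statement 3 gives $V(\mathcal Eq)\le q^\top(\Theta+W_{\nu-1})q$. For $\nu=\infty$, statement 2 shows that the nonincreasing sequence $W_T$ converges and that the same bound holds. Moreover,
$$
V_T(\mathcal A\xi+\mathcal Bf)\le V_{T+1}(\xi)+\sigma(\xi,f).
$$
Hence $V$ is finite on $\mathcal R$ and satisfies (11). Composing $V$ with the orthogonal projection onto $\mathcal R$ gives the required $P$. ∎

If (9) holds on the whole space, nonzero initial states are covered as well. Only the first term of (7) changes, and $J_T(u)\ge-\xi_0^\top P\xi_0$ with $\xi_0=(x_0,0)$.

The next result shows why an exact LMI needs a restriction on $Q$.

**Proposition 1.** *Let $p_0=p_1=\frac12$. There is a stable single-input plant with three states for which the set of $(Q,S,R)$ giving dissipativity at lag $\infty$ is not semialgebraic. Hence no finite LMI with coefficients polynomial in $(Q,S,R)$ describes this set, whatever its number of auxiliary variables.*

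**Proof.** Take $y_k=(v_k,v_{k-1},v_{k-2},\chi_k)$, where $\chi_{k+1}=\frac12\chi_k+v_{k-2}$. For $\kappa>4$ and $\frac12\le\tau<\sqrt\kappa$, put
$$
h_0=\tau,\qquad h_1=\tfrac12-\tau,\qquad h_t=-2^{-t}\ \ (t\ge2),\qquad o_k=\sum_th_tv_{k-t}.
$$
Both $o_k$ and $o_{k-1}$ are linear in $y_k$. So
$$
s=2\kappa(v_k-u_k)^2-4(o_k^2-o_{k-1}^2)
$$
is a supply rate with $(Q,S,R)$ polynomial in $(\kappa,\tau)$.

For deterministic $u$, the differences $e_k=u_k-u_{k-1}$ are free variables, and $v_k=u_k-w_ke_k$. Computing the mean and variance of $o_T$ gives
$$
J_T(u)=\sum_{t=0}^T(\kappa-h_t^2)e_{T-t}^2-\Big(\sum_{t=0}^Tl_te_{T-t}\Big)^2,\qquad l_t=2\sum_{j\le t}h_j-h_t .
$$
Here $l_0=\tau$, $l_1=\tau+\frac12$, and $l_t=3\cdot2^{-t}$ for $t\ge2$. By the Cauchy–Schwarz inequality, dissipativity is equivalent to
$$
\frac{\tau^2}{\kappa-\tau^2}+\frac{(\tau+\frac12)^2}{\kappa-(\tau-\frac12)^2}+\psi(\kappa)\le1,\qquad \psi(\kappa)=\sum_{t\ge2}\frac9{4^t\kappa-1}.
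$$
The left side is below $1$ at $\tau=\frac12$ and increases to infinity with $\tau$. So equality holds at a unique threshold $\tau(\kappa)$.

Suppose the set were semialgebraic. By the Tarski–Seidenberg theorem [15], $\tau(\kappa)$ would be a semialgebraic function, and hence so would $\psi(\kappa)$. Then $\psi$ would satisfy a nontrivial polynomial equation with coefficients polynomial in $\kappa$. By analytic continuation, the leading coefficient would vanish at each of the infinitely many poles $4^{-t}$, which is impossible.

The same theorem shows that the parameters for which a finite LMI is feasible form a semialgebraic set. ∎

### 3.3 Frequency-Domain Criteria

Now let the distribution be arbitrary and let $A$ be Schur. Let $X$ solve $X=A^\top XA+C^\top QC$, so that $W_\infty=D^\top QD+B^\top XB$. Define
$$
H=S^\top C+(D^\top QC+B^\top XA)\sum_{i\ge0}p_iA^i
$$
and, on the unit circle,
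$$
\Psi_\Theta=\begin{bmatrix}G\phi\\I\end{bmatrix}^*\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\begin{bmatrix}G\phi\\I\end{bmatrix}-(1-|\phi|^2)\,\Theta .
$$

The Fourier coefficients of $\Psi_\Theta$ are real and absolutely summable. If such a function is positive definite on the circle, it factors as $\Omega^*\Omega$, where $\Omega$ and $\Omega^{-1}=\sum_{j\ge0}\Gamma_jz^{-j}$ are causal with real, absolutely summable coefficients [16]. In that case define $H_\Theta$ and $Z_\Theta\in\mathbb S^n$ by
$$
H_\Theta=\sum_{j\ge0}\Gamma_j^\top HA^j,\qquad Z_\Theta=A^\top Z_\Theta A+H_\Theta^\top H_\Theta .
$$

**Theorem 4.** *Let $A$ be Schur and $Q\preceq0$.*

*(a) System (1) is dissipative at lag $\infty$ if and only if $\Psi_{-W_\infty}\succeq0$ on the unit circle.*

*(b) It is strictly dissipative at lag $\nu<\infty$ if and only if some $\Theta\in\mathbb S^m$ satisfies $\Psi_\Theta\succ0$ on the unit circle and*
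$$
(A^{\nu-1}B)^\top Z_\Theta\,A^{\nu-1}B\prec\Theta+W_\infty .\tag{12}
$$
*For $m=1$, no factorization is needed, because*
$$
H_\Theta=H\exp\Big(-\frac1{4\pi}\int_{-\pi}^{\pi}(I+e^{\mathrm i\omega}A)(I-e^{\mathrm i\omega}A)^{-1}\log\Psi_\Theta(e^{\mathrm i\omega})\,d\omega\Big).
$$

**Proof.** For $f\in\ell_2$, put $\mathcal J_\Theta(q,f)=L_\infty(q,f)+q^\top\Theta q-\mathcal N_\Theta(f)$. Condition (6) is equivalent to $\mathcal J_\Theta\ge0$ on admissible pairs. One direction follows by letting $T\to\infty$. The other follows from $L_\infty(q,f_{[T]})\le L_T(q,f)$.

For $k\ge1$, the matrix coupling $f_k$ with $q$ in $L_\infty$ is
$$
S^\top g_k+\sum_{l,i\ge0}p_i\,g_l^\top Qg_{k+l+i}=HA^{k-1}B .
$$
So for admissible pairs,
$$
\mathcal J_\Theta(q,f)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat f^*\Psi_\Theta\hat f\,d\omega+2\sum_{k\ge\nu}f_k^\top HA^{k-1}Bq+q^\top(\Theta+W_\infty)q .\tag{13}
$$

For $\nu=\infty$, the middle sum is absent. The conditions are then $\Psi_\Theta\succeq0$ and $\Theta\succeq-W_\infty$. Since $\Psi_\Theta$ is nonincreasing in $\Theta$, the choice $\Theta=-W_\infty\succeq0$ is best. This proves (a).

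For $\nu<\infty$ and $\Psi_\Theta\succ0$, the substitution $e=\Omega f$ is an isomorphism of $\ell_2[\nu,\infty)$. On that space it gives
$$
\mathcal J_\Theta=\sum_{k\ge\nu}\big|e_k+H_\Theta A^{k-1}Bq\big|^2+q^\top\big[\Theta+W_\infty-(A^{\nu-1}B)^\top Z_\Theta A^{\nu-1}B\big]q .
$$
The conditions in (b) are thus equivalent to $\mathcal J_\Theta\ge\epsilon(|q|^2+\|f\|^2)$ on admissible pairs, for some $\epsilon>0$.

This bound implies $\Theta\succeq-W_\infty\succeq0$. Theorem 2(b), applied with $R-\epsilon I$, then gives $\epsilon_\nu\ge\epsilon$.

Conversely, let $\epsilon_\nu=2\epsilon>0$. Theorem 2(b), applied with $R-2\epsilon I$, gives $\Theta'$ with $\mathcal J_{\Theta'}\ge2\epsilon\|f\|^2$. Since $\mathcal N_I(f)\le\|f\|^2$, the matrix $\Theta=\Theta'+\epsilon I$ satisfies the bound.

For $m=1$, let $\lambda_j$ be the Fourier coefficients of $\log\Psi_\Theta$. Then $\Omega^{-1}=\exp(-\lambda_0/2-\sum_{j\ge1}\lambda_jz^{-j})$. Substituting $A$ for $z^{-1}$ gives the stated formula. ∎

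### 3.4 Comparison with Existing Results

For $Q\preceq0$ and bounded, nonconstant delays, Theorem 3 certifies every supply rate that any valid sufficient condition can certify, whichever Lyapunov–Krasovskii functional that condition uses.

When the delay is bounded and $\nu=1$, we have $r\le w_M$, and Theorem 3 is of the same kind as the augmented-state tests in [4,5]. Exactness in that case is not claimed as new. The theorem goes beyond augmentation by covering unbounded delays and all lags, including the notion of [1], with a size set by $r$.

Theorem 4 also drops the rationality assumption, for stable plants. For a single input, its test is a search over one scalar, even if the delay has infinite mean.

## 4 Numerical Examples

The values in this section come from the formulas above and from data in [1]. No semidefinite program was solved. Let $a_\nu$ be the largest $a$ for which (1) is dissipative at lag $\nu$ with $s=yu-au^2$. This is the lower conic bound studied in [1]. For stable plants, Theorem 4(a) gives $a_\infty=\min_\omega\operatorname{Re}(G\phi)$.

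First take $G=z^{-1}$ with the unbounded distribution $p_i=(1-\lambda)\lambda^i$, where $0<\lambda<1$. Then
$$
a_\infty=-\frac{1-\lambda}{1+\lambda},\qquad a_1=-1 .
$$
Indeed, $\Theta=\frac12$ and $P=\frac12\operatorname{diag}(1,Y)$ satisfy (9) and (10) for $a=-1$, with slack $\frac12(x+f)^2$ in (11). For the reverse bound, take $u_0=1$ and $u_k=-y_k$ afterwards. Then $\mathbb Eu_k^2=1-\lambda$ for all $k\ge1$, which rules out $a>-1$. The ratio $a_1/a_\infty$ can therefore be arbitrarily large.

Next take the example of [1]:
$$
A=\begin{bmatrix}0.6024&-0.0038\\0.0381&0.9451\end{bmatrix},\qquad B=\begin{bmatrix}0.1647\\0.0960\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},\qquad D=0 .
$$
The $(2,1)$ entry is printed there as $0.00381$, but $0.0381$ is the value that matches its Nyquist plots. For $k\ge1$,
$$
g_k\approx0.11448\,(0.94468)^{k-1}-0.01848\,(0.60282)^{k-1}>0 .
$$
Hence $\|G\|_\infty=G(1)\approx2.023$ and $\|g\|<0.336$.

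By (2), the gain in expectation is at most $G(1)$. By Theorem 4(a) at $z=1$, it is at least $G(1)$. So the exact gain is $G(1)$ for every distribution and every lag.

For the conic bound, let $\mu\ge\max_\omega(1-|\phi|^2)$. Putting $\Theta=\|g\|/(2\sqrt\mu)$ in (13) and applying the Cauchy–Schwarz inequality gives
$$
a_1\ge a_\infty-\sqrt\mu\,\|g\| .
$$
One may take $\mu=4p_i(1-p_i)$ if some $p_i\ge\frac12$, and $\mu=1$ otherwise. The Nyquist data in [1] bound $\operatorname{Re}(z^{-i}G)$ below by $-0.15$, $-0.23$, $-0.30$, $-0.37$ and $-0.43$ for $i=1,\dots,5$. Averaging these with weights $p_i$ bounds $a_\infty$.

| $(p_1,\dots,p_5)$ | Gain in [1] | Exact gain | $a$ in [1] | $a_\infty\ge$ | $a_1\ge$ |
|---|---|---|---|---|---|
| (.01, .01, .01, .01, .96) | 2.1 | 2.023 | −2.0 | −0.43 | −0.56 |
| (.05, .05, .05, .10, .75) | 2.8 | 2.023 | −1.9 | −0.40 | −0.69 |
| (.20, .20, .20, .20, .20) | 3.9 | 2.023 | −2.8 | −0.30 | −0.64 |
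| (.75, .10, .05, .05, .05) | 3.6 | 2.023 | −0.9 | −0.20 | −0.49 |
| (.96, .01, .01, .01, .01) | 2.1 | 2.023 | −0.2 | −0.16 | −0.29 |

The last two columns are lower estimates, not the optimal values. The estimate of $a_\infty$ improves on [1] in every row. The estimate of $a_1$, which concerns the stronger property needed for feedback, improves on it in the first four rows. For the fourth distribution, it certifies the static feedback $u=-2y$, where [1] reaches $u=-1.1y$.

## 5 Conclusion

For LTI plants at rest with nonconstant i.i.d. input delays, Theorem 2 characterizes dissipativity in expectation exactly. When $Q\preceq0$, the characterization becomes a finite LMI for rational generating functions (Theorem 3) and a frequency-domain test for stable plants (Theorem 4). Proposition 1 rules out an exact finite LMI for all supply rates at lag $\infty$. Under the hypotheses of Theorem 1, the margin at the lag equal to the relative degree is the exact threshold for robust stability. Nonlinear plants and temporally correlated delays are not covered.
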